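# High-Dimensional Multi-Index Models: Dimension-Free Gaussian Coupling and Inference without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matrix-valued convex M-estimators in multi-index models with an unknown link. The covariates are Gaussian with known covariance, and their dimension $p$ is at most proportional to the sample size $n$. The loss is smooth and nonnegative. The penalty is strongly convex and minimized at zero, but need not be smooth or separable. We assume that the fit is almost surely differentiable under small perturbations, and we work on an observable nondegeneracy event. We couple the errors of all $n$ estimated indices and all $p$ debiased coefficients with one array of independent Gaussian variables. The expected *sum* of the squared discrepancies is bounded independently of $n$ and $p$, and polynomially in the numbers of indices and outputs. If the loss is chosen from $M$ candidates on the same data, for example by estimating the link, the bound grows only by a factor $1+\log M$. For well-conditioned designs and fixed numbers of indices and outputs, false discovery rate control follows once the discoveries outnumber $(1+\log M)\log p$ by a diverging factor. The proof bounds a likelihood ratio for general strongly monotone Gaussian systems, for which the order in $n$ is optimal.

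## 1. Introduction

Let $(X_i,y_i)$, $i=1,\dots,n$, be independent, with $X_i\sim\mathcal N_p(0,\Sigma)$ and a response that follows the multi-index model

$$y_i=F(\beta^\top X_i,U_i),\qquad \beta\in\mathbb R^{p\times r},\qquad \beta^\top\Sigma\beta=I_r. \tag{1}$$

The function $F$ is unknown, and $U_i$ is independent of $X_i$. We fit $k$ linear predictors at once:

$$\hat B=\operatorname*{argmin}_{B\in\mathbb R^{p\times k}}\ \sum_{i=1}^n\ell(y_i,B^\top X_i)+nJ(B). \tag{2}$$

This framework covers the following cases.

- *Single-index models*: $r=k=1$, with a loss that may be built from an estimated link.
- *Multi-class classification*: $\ell$ is the multinomial logistic loss for $k+1$ classes.
- *Several fits to one data set*: $\ell$ and $J$ are sums over the columns of $B$, which may hold a pilot and a final estimator.

Our regime is $p/n\le\bar\kappa$ for a constant $\bar\kappa$, where $\beta$ cannot in general be estimated consistently.

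For $r=k=1$, Sawaya, Uematsu and Imaizumi (2024) turn a pilot fit into noisy estimates of the indices $\beta^\top X_i$. They recover the link by deconvolution and then refit the coefficients. Their link theorem assumes that the $n$ index errors are jointly independent Gaussians, a hypothesis they examine numerically. Their inference requires separate samples for the link and the coefficients. They leave multi-index models, and general penalties under general covariance, as open problems.

Their work leads to three questions:

1. *Are the errors of all the estimated indices and coefficients jointly Gaussian, and to what accuracy?*
2. *Does the answer hold with several indices and several outputs?*
3. *Can the loss be learned from the data on which it is then used?*

We answer them for smooth nonnegative losses and strongly convex penalties, under the conditions of Section 3. The contributions are the following.

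- *Joint coupling.* On an observable nondegeneracy event, the entire $(n+p)\times k$ array of errors lies within a bounded Euclidean distance of an exactly Gaussian array. The array itself has norm of order $\sqrt n$.
- *Many indices and outputs.* The bound is non-asymptotic and polynomial in $k$ and $r$, so it remains informative when these grow as a small power of $n$.
- *Data reuse.* Selecting the loss and the penalty from $M$ candidates, by any rule, multiplies the squared error bound by $1+\log M$.

As applications, for fixed $k$ and $r$, we obtain marginal normality and a guarantee for the Benjamini–Hochberg procedure.

The proof does not use a Gaussian comparison inequality. We compute the density of a slightly perturbed solution by the Kac–Rice formula and compare it with the density of a Gaussian denoising model. Both contain factors of size $e^{\Theta(n)}$, and we show that these cancel up to a constant.

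### 1.1 Joint Inference in High Dimensions

For $r=k=1$, Bellec (2022) corrects each fitted value by an observable multiple of its score. The corrected value is close to $\mu\beta^\top X_i+\sigma Z_i$, where $Z_i$ is standard normal. This gives the law of each $Z_i$, but not the dependence among them. Limits of empirical distributions describe averages of fixed test functions. Deconvolution with a shrinking bandwidth, and multiple testing with few discoveries, need more than either statement. A coupling of the whole array lets one carry out such calculations with exactly independent noise.

### 1.2 Related Works

For vector-valued estimators, the convex Gaussian min-max theorem gives sharp limits (Thrampoulidis et al., 2018) and non-asymptotic bounds for empirical distributions (Miolane and Montanari, 2021; Celentano et al., 2023). Individual coordinates are treated by Zhao et al. (2022), Bellec and Zhang (2023) and Bellec (2022), and individual linear functionals by Louart (2026).

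The classical min-max theorem does not apply when $k\ge2$. In that case limits have been obtained by message passing (Loureiro et al., 2021), and null coordinates of the multinomial MLE are treated by Tan and Bellec (2023). Two recent preprints extend Gaussian comparison of optimal values to matrix variables (arXiv:2612.44434 and arXiv:2612.20278). Reeves (2025) gives dimension-free couplings for a bounded number of steps of a first-order algorithm. We know of no earlier coupling with bounded error for matrix-valued minimizers.

The closest work in method is Asgari et al. (2025), following Maillard et al. (2020). It applies the Kac–Rice formula to a lifted gradient process in multi-index models, and evaluates the result up to factors $e^{o(n)}$. We use a similar lifting but need constant-factor accuracy. Bellec (2025, 2026) uses the determinant-tilted conditional law of the design to study leave-one-out risk estimates. Our determinant estimate uses resolvent interpolation in the manner of Haagerup and Thorbjørnsen (2005), Bandeira et al. (2023) and von Soosten and Warzel (2019). Paying for selection with an entropy term is an idea of Russo and Zou (2016).

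### 1.3 Notation

The $i$th row of a matrix $A$ is $A_i$, except that the covariate $X_i$ is a column vector. We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm and $s_{\min}(A)$ for the least singular value. Square roots of matrices are symmetric, and $\Theta=\Sigma^{-1}$. A *standard Gaussian* array has independent $\mathcal N(0,1)$ entries.

### 1.4 Organization

Section 2 defines the procedure and Section 3 states the results. Section 4 gives examples. Section 5 states the general theorem behind the results and outlines its proof. Section 6 concludes. The appendices contain the full proofs.

## 2. Statistical Estimation Procedure

The procedure has three steps, each of which uses the whole sample:

1. Select a loss and a penalty, and compute $\hat B$.
2. Compute two $k\times k$ adjustment matrices.
3. Correct the fitted values and the coefficients.

### 2.1 Coefficient Estimation

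Fix a family $(\ell_\theta,J_\theta)$ of $M\ge1$ candidates. Let $\hat\theta$ be chosen from the data in any measurable way, and let $\hat B$ solve (2) for the selected pair. Define the score matrix $V\in\mathbb R^{n\times k}$ and its scale by

$$V_i=\nabla\ell_{\hat\theta}(y_i,\hat B^\top X_i)^\top,\qquad S=(V^\top V/n)^{1/2}.$$

### 2.2 Observable Adjustments

Hold the candidate fixed. For $\xi\in\mathbb R^{p\times k}$ and $\zeta\in\mathbb R^{n\times k}$, let $\hat B(\xi,\zeta)$ minimize

$$\sum_{i}\ell(y_i,B^\top X_i+\zeta_i^\top)+nJ(B)-\langle\xi,\Sigma^{1/2}B\rangle, \tag{3}$$

and let $V(\xi,\zeta)$ be its score matrix. With derivatives taken at the origin, set

$$\hat\Gamma_{ab}=\sum_{j=1}^p\frac{\partial(\Sigma^{1/2}\hat B)_{jb}}{\partial\xi_{ja}},\qquad \hat N_{ab}=\frac1n\sum_{i=1}^n\frac{\partial V_{ib}}{\partial\zeta_{ia}}.$$

These are matrix versions of the adjustments of Bellec (2022). If $\ell$ and $J$ are $C^2$, they are explicit. Write $Q_i=\nabla^2\ell(y_i,\hat B^\top X_i)$, and let $A_{jj'}$ be the $k\times k$ blocks of $(\sum_iX_iX_i^\top\otimes Q_i+n\nabla^2J(\hat B))^{-1}$. Then

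$$\hat\Gamma=\sum_{j,j'}\Sigma_{jj'}A_{jj'},\qquad \hat N=\frac1n\sum_i\Big(Q_i-Q_i\sum_{j,j'}X_{ij}X_{ij'}A_{jj'}Q_i\Big).$$

### 2.3 Index Estimation and Debiasing

The index estimator and the debiased coefficient matrix are

$$\hat I=X\hat B+V\hat\Gamma,\qquad D=\hat B\hat N-n^{-1}\Sigma^{-1}X^\top V.$$

Their laws involve the inferential parameters

$$\mu=\beta^\top\Sigma\hat B,\qquad R=(\hat B^\top\Sigma\hat B-\mu^\top\mu)^{1/2},\qquad \mu_D=\beta^\top\Sigma D.$$

## 3. Main Theoretical Results

**Assumption 1 (Gaussian covariates).** Model (1) holds with $\Sigma\succ0$ and $r<p\le\bar\kappa n$.

No condition is placed on the link $F$ or on the entries of $\beta$.

**Assumption 2 (Loss and penalty).** For every candidate $\theta$ and every $y$, the function $\ell_\theta(y,\cdot)$ is nonnegative and convex, with $L$-Lipschitz gradient. The penalty $J_\theta$ is closed, proper and minimized at $0$. The function $J_\theta(B)-\frac\lambda2\|\Sigma^{1/2}B\|_F^2$ is convex, where $\lambda>0$.

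This allows a ridge term to be combined with an $\ell_1$ penalty, a group penalty, a nuclear norm or a convex constraint.

**Assumption 3 (Existence of the adjustments).** For every candidate, the map $(\xi,\zeta)\mapsto(\hat B,V)$ defined by (3) is almost surely differentiable at the origin.

This holds when the loss and the penalty are $C^2$. For a $C^2$ loss with the elastic net, it holds when the optimality conditions of the inactive coefficients are almost surely strict.

For $K\ge1$, define the observable event

$$\mathcal E_K=\Big\{\tfrac1n\textstyle\sum_i\ell_{\hat\theta}(y_i,0)\le K,\quad s_{\min}(S^2)\ge1/K,\quad s_{\min}(\hat\Gamma)\ge1/K\Big\}.$$

It excludes fits with redundant outputs or with a vanishing fraction of degrees of freedom.

### 3.1 Joint Gaussian Coupling

**Theorem 1.** *Suppose that Assumptions 1–3 hold. On an extension of the probability space there is a standard Gaussian array $(H,Z)\in\mathbb R^{p\times k}\times\mathbb R^{n\times k}$, independent of $(X\beta,y)$, such that*

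$$\hat I=X\beta\,\mu+ZR+\Delta_1,\qquad \sqrt n\,\Sigma^{1/2}(D-\beta\mu_D)=HS+\Delta_2,$$

*where*

$$\mathbb E\big[(\|\Delta_1\|_F^2+\|\Delta_2\|_F^2)\,1_{\mathcal E_K}\big]\le C_0\,(krK)^{C_1}(1+\log M).$$

*The constant $C_1$ is absolute, and $C_0$ depends only on $(\lambda,L,\bar\kappa)$.*

For fixed $k,r,K,M$, the mean squared discrepancy per row is therefore $O(1/n)$. The first display is an errors-in-variables model for the indices, with exactly independent noise. For $r=k=1$, it supplies the independent errors that Sawaya et al. (2024) assume. The second display is a Gaussian sequence model for the coefficients. The two noise arrays are also independent of each other.

### 3.2 Marginal Asymptotic Normality

In the rest of this section $k,r,K,\lambda,L,\bar\kappa$ are fixed, $n\to\infty$, Assumptions 1–3 hold, and $\mathbb P(\mathcal E_K)\to1$.

**Theorem 2.** *Let $M=1$. Let $j=j_n$ satisfy $\upsilon_j^2:=\Theta_{jj}-\|\beta_j\|^2>0$, and suppose that $\|\hat B_j-\beta_j\mu\|/\upsilon_j\to0$ in probability. Then*

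$$\sqrt n\,(D_j-\beta_j\mu_D)S^{-1}/\upsilon_j\ \overset{d}{\to}\ \mathcal N_k(0,I_k).$$

For a null coordinate, the condition says that the standardized fitted row $\hat B_j/\Theta_{jj}^{1/2}$ tends to zero. A condition of this type appears for linear models in Bellec and Zhang (2023).

**Application to Statistical Inference.** To test $\beta_j=0$, refer

$$T_j=\sqrt{n/\Theta_{jj}}\;\|D_jS^{-1}\|$$

to the $\chi_k$ distribution. Apply the procedure of Benjamini and Hochberg (1995) at level $\alpha\in(0,1)$ to the resulting $p$-values. Let $\mathsf R$ be the number of rejections and $\mathsf V$ the number of false rejections. The number of candidates $M$ may now grow with $n$.

**Corollary 3.** *Suppose that $\Sigma$ has bounded condition number. If $q_n\le p$ and $q_n/\{(1+\log M)\log p\}\to\infty$, then*

$$\frac{\mathsf V}{\max(\mathsf R,q_n)}\le\alpha+o_{\mathbb P}(1).$$

*In particular, if $\mathbb P(\mathsf R\ge q_n)\to1$, the false discovery rate is asymptotically at most $\alpha$.*

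## 4. Examples

We report no simulations. The two examples show how the hypotheses are met.

**Multinomial regression.** Take a fixed number of classes $0,\dots,k$, each with probability bounded below. Let $\ell(y,u)=\log\sum_{b=0}^ke^{u_b}-u_y$, where $u_0=0$. Let $J$ be $C^2$ and minimized at zero, with Hessian between $\lambda\Sigma\otimes I_k$ and $\lambda'\Sigma\otimes I_k$. Suppose that $p/n$ is bounded below. We check that $\mathbb P(\mathcal E_K)\to1$ for some $K$.

First, $\ell(y,0)=\log(k+1)$. Second, the explicit formula gives $\hat\Gamma\succeq p(\|X\Sigma^{-1/2}\|^2+n\lambda')^{-1}I_k$. Third, $\|X\hat B\|_F^2=O(n)$ with probability tending to one. Hence each class contains at least $cn$ observations whose fitted probabilities $\hat p_{ib}$ all exceed a constant $c>0$. Given a unit vector $a\in\mathbb R^k$, put $a_0=0$ and take the class with the largest $a_b$. Each of those observations in that class satisfies

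$$|V_ia|=\sum_b\hat p_{ib}(a_{y_i}-a_b)\ge c/\sqrt k.$$

Thus $S^2\succeq(c^3/k)I_k$.

**An estimated link.** Let $r=k=1$. Store an estimate of the link as an increasing $C^1$ spline $g$ with slope in $[1/L,L]$. Suppose that it has $q$ coefficients, each with $O(\log n)$ digits. Use the matching loss

$$\ell_g(y,u)=\int_{g^{-1}(y)}^u(g(t)-y)\,dt$$

with a ridge penalty. Assumptions 2 and 3 hold, and $\log M=O(q\log n)$. On $\mathcal E_K$, the total squared error in Theorem 1 is therefore $O(q\log n)$, however the spline was fitted. For $q$ a power of $\log n$, the error is polylogarithmic without any sample splitting.

## 5. Proof Outline

### 5.1 A General Coupling Theorem

Let $d\le\bar\kappa n$, and let $G\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/n)$ entries. Equip $\mathbb X=\mathbb R^{d\times k}\times\mathbb R^{n\times k}$ with the Frobenius norm $|\cdot|$. Define the skew-symmetric operator

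$$\mathcal G(W,V)=(G^\top V,-GW).$$

A pair $\Omega=(N,\Gamma)$ of $k\times k$ matrices acts on $\mathbb X$ by $\Omega(W,V)=(WN,V\Gamma)$. It is a monotone operator when $N$ and $\Gamma$ have positive semidefinite symmetric parts. We consider set-valued operators $T$ on $\mathbb X$ with the following property, for some $m>0$ and $K\ge1$.

**(T)** The operator $T_0=T-mI$ is maximal monotone, and $\langle\tau,x\rangle\ge-Kn$ whenever $\tau\in T_0(x)$.

Let $x=(W,V)$ be the unique solution of

$$0\in T(x)+\mathcal Gx. \tag{4}$$

Put $R^2=W^\top W/n$, $S^2=V^\top V/n$, $R_*^2=\mathbb ER^2$ and $S_*^2=\mathbb ES^2$.

**Theorem 4.** *Suppose that (T) holds and that $R_*^2,S_*^2\succeq I_k/K$. There are a deterministic monotone pair $\Omega_*=(N_*,\Gamma_*)$ and a coupling of $G$ with a standard Gaussian $(H,Z)\in\mathbb X$ with the following property. If*

$$x_*=(W_*,V_*)=(T+\Omega_*)^{-1}(HS_*,ZR_*),$$

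*then*

$$\mathbb E|\Omega_*x-\mathcal Gx-(HS_*,ZR_*)|^2+\mathbb E|x-x_*|^2\le C:=C_0(kK)^{C_1}.$$

*Here $C_1$ is absolute and $C_0$ depends only on $(m,\bar\kappa)$. Moreover, the state evolution equations*

$$\mathbb E\frac{W_*^\top W_*}n=R_*^2,\quad \mathbb E\frac{V_*^\top V_*}n=S_*^2,\quad \mathbb E\frac{H^\top W_*}n=S_*\Gamma_*,\quad \mathbb E\frac{Z^\top V_*}n=R_*N_*$$

*hold up to errors of norm at most $Cn^{-1/2}$.*

This theorem needs no differentiability, and $T$ need not come from an optimization problem.

**Remark (Optimality in $n$).** Take $k=1$, $d=n$ and $T(x)=x-x_0$, where $x_0=(0,\mathbf 1)$. Pairing (4) with $x$ gives $|x-x_0/2|=\sqrt n/2$ exactly. On the other hand, $x_*$ has independent Gaussian entries with variances of constant order. The variance of $|x_*-x_0/2|$ is therefore bounded below, and so is $\mathbb E|x-x_*|^2$ under every coupling.

### 5.2 Steps of the Proof

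1. *Concentration (Appendix A).* The Gram matrices and the adjustments are within $O(n^{-1/2})$ of deterministic values. This requires no continuity of the Jacobian of $T$.
2. *Determinants (Appendix B).* The expected Jacobian determinant of (4) is at most a constant times that of the denoising model, multiplied by $e^{-n\operatorname{tr}(N\Gamma)}$.
3. *Densities (Appendix C.1).* The Gaussian factor in the Kac–Rice formula equals that of the denoising model multiplied by $e^{+n\operatorname{tr}(N\Gamma)}$, up to controlled errors. The two exponentials cancel.
4. *Transport (Appendix C.2).* The resulting likelihood-ratio bound controls relative entropy, and Talagrand's inequality gives the coupling. Selection among $M$ candidates contributes a multiple of $\log M$ to the entropy.

## 6. Conclusion and Discussion

Under Assumptions 1–3 and on $\mathcal E_K$, a multi-output convex fit is within bounded Euclidean error of two independent Gaussian noise models, one for the indices and one for the coefficients. A loss learned from the same data costs only its description length.

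Three restrictions remain. The covariates are Gaussian, with known covariance. The penalty is strongly convex, which excludes the unpenalized MLE and the pure Lasso. Finally, we have not optimized the exponent $C_1$, so the largest admissible number of outputs is not determined.

## Appendix A. Gaussian Estimates

Throughout the appendices, $C$ denotes a quantity at most $C_0(krK)^{C_1}$, and $c$ denotes the reciprocal of such a quantity. Both may change between lines. In the setting of Section 5 we take $r=1$. For $n\le C$, Theorems 1 and 4 hold for any coupling (with $\Omega_*=0$), so we assume that $n\ge C$.

We write $Y=O_\psi(a)$ if $\mathbb E\exp\{\|Y\|^2/(Ca)^2\}\le2$. With $\kappa_0=1+\sqrt{\bar\kappa}$, we have $\mathbb P(\|G\|>\kappa_0+u)\le e^{-nu^2/2}$.

We use three facts. In the first two, $g$ is a standard Gaussian vector.

**(G1)** For locally Lipschitz integrable $f$, we have $\mathbb Ee^{f(g)-\mathbb Ef(g)}\le\mathbb Ee^{\pi^2\|\nabla f(g)\|^2/8}$ (Pisier, 1986).

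**(G2)** Let $\Phi$ be a $\frac12$-Lipschitz vector field with Jacobian $\Phi'$. Put $\delta\Phi=\langle g,\Phi\rangle-\operatorname{div}\Phi$ and $\det_2(I-A)=\det(I-A)e^{\operatorname{tr}A}$. The change of variables $g\mapsto g-\Phi(g)$ gives (Ramer, 1974)

$$\mathbb E\big[{\det}_2(I-\Phi')\,e^{\delta\Phi-\|\Phi\|^2/2}\big]=1.$$

The power series of the logarithm gives $|\log\det_2(I-A)|\le\|A\|_F^2$ when $\|A\|\le\frac12$.

**(G3)** Suppose that $\mathbb Ee^{tY}\le e^{Ct^2}$ for $|t|\le c\sqrt n$, and that $|Y|\le C\sqrt n(1+\|G\|)$. Then $Y=O_\psi(1)$. To see this, use Chernoff's bound for deviations up to $C\sqrt n$, and the tail of $\|G\|$ for larger deviations.

For a linear operator $\mathcal R$ on $\mathbb X$, define the pair of partial traces $\omega(\mathcal R)=(N,\Gamma)$ by

$$uN=\frac1n\sum_{i\le n}[\mathcal R(0,e_iu)]_{V,i},\qquad u\Gamma=\frac1n\sum_{j\le d}[\mathcal R(e_ju,0)]_{W,j}.$$

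Here $u$ is a row vector, and the subscripts select a row of the $V$ or $W$ component. We have $\|\omega(\mathcal R)\|\le\max(1,\bar\kappa)\|\mathcal R\|$, and $\omega(\mathcal R)$ is monotone if $\mathcal R$ is. For any pair $\Omega'=(N',\Gamma')$,

$$\operatorname{tr}(\Omega'\mathcal R)=n[\Omega',\omega(\mathcal R)],\qquad\text{where }[\Omega',\Omega]=\operatorname{tr}(N'\Gamma)+\operatorname{tr}(\Gamma'N).$$

For fixed $\mathcal R$, the covariance of the entries of $G$ gives

$$\mathbb E[\mathcal G\mathcal R\mathcal G]=-\omega(\mathcal R)+\mathcal D(\mathcal R),\qquad\|\mathcal D(\mathcal R)\|\le k\|\mathcal R\|/n. \tag{5}$$

Indeed, $\mathcal D(\mathcal R)$ has two off-diagonal blocks. Each is obtained from an off-diagonal block of $\mathcal R/n$ by transposing its $k^2$ sub-blocks.

Call $T$ *regular* if, for almost every $G$, the solution of $\xi\in T(x)+\mathcal Gx$ is differentiable in $\xi$ at $0$. Its derivative $\mathcal R$ is monotone, with $\|\mathcal R\|\le1/m$. In that case put $\hat\Omega=(\hat N,\hat\Gamma)=\omega(\mathcal R)$.

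**Lemma 5.** *Suppose that (T) holds.*

*(i) We have $|x|\le C\sqrt n$ and $|x(G)-x(G')|\le C\sqrt n\|G-G'\|$. Also, $R^2-R_*^2$ and $S^2-S_*^2$ are $O_\psi(n^{-1/2})$.*

*(ii) If $T$ is regular, then*

$$V^\top GW/n=\hat N^\top R^2-S^2\hat\Gamma+O_\psi(n^{-1/2}). \tag{6}$$

*(iii) If also $R_*^2,S_*^2\succeq cI$, then $\hat\Omega=\mathbb E\hat\Omega+O_\psi(n^{-1/2})$. If two operators satisfy these hypotheses and their solutions differ by $O_\psi(1)$, then their values of $\mathbb E\hat\Omega$ differ by at most $Cn^{-1/2}$.*

*Proof.* (i) Pairing (4) with $x$ gives $m|x|^2\le Kn$. Strong monotonicity gives $m|x-x'|\le|(\mathcal G-\mathcal G')x'|$, where $x'=x(G')$. Thus $x$ is a $C$-Lipschitz function of the standard Gaussian matrix $\sqrt nG$, and Gaussian concentration applies to $\sqrt nR^2$ and $\sqrt nS^2$.

(ii) The solution at $G'$ solves the problem at $G$ with $\xi=(\mathcal G-\mathcal G')x(G')$. Hence $dx=-\mathcal R\,(d\mathcal G)\,x$. Writing $\partial_{ij}=\partial/\partial G_{ij}$, we obtain from (5)

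$$\frac1n\sum_i\partial_{ij}V_i=(W\hat N+\varrho_1)_j,\qquad \frac1n\sum_j\partial_{ij}W_j=(-V\hat\Gamma+\varrho_2)_i, \tag{7}$$

with $\|\varrho_1\|_F+\|\varrho_2\|_F\le Cn^{-1/2}$.

For unit vectors $a,b$, regard $\Phi=(Va)(Wb)^\top/n$ as a function of $\sqrt nG$. It has norm at most $C$ and Lipschitz constant at most $Cn^{-1/2}$. Its Jacobian has rank at most $n+d$, so $\|\Phi'\|_F\le C$. Applying (G2) to $t\Phi$ gives $\mathbb Ee^{t\delta\Phi}\le e^{Ct^2}$ for $|t|\le c\sqrt n$. By (7),

$$\delta\Phi=\sqrt n\,a^\top\big(V^\top GW/n-\hat N^\top R^2+S^2\hat\Gamma\big)b+O(Cn^{-1/2}).$$

Now apply (G3) to each entry.

(iii) Write $G=G'\cos\varphi+G''\sin\varphi$, where $G'$ and $G''$ are independent copies of $G$. Let $(W',V')=x(G')$. Condition on $G'$, and repeat the argument of (ii) in the variable $G''$ with the field $(V'a)(Wb)^\top/n$. This gives

$$V'^\top G''W/n+\sin\varphi\,(V'^\top V/n)\hat\Gamma=O_\psi(n^{-1/2}).$$

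Consider the entries of $V'^\top G''W/\sqrt n$ and $V'^\top V/\sqrt n$ as functions of $\sqrt n(G',G'')$. Their gradients have norm at most $C(1+\|G''\|)$. By (G1) and (G3), these entries are within $O_\psi(1)$ of their means.

Put $\bar P=\mathbb EV'^\top G''W/n$ and $\bar Q=\mathbb EV'^\top V/n$. By (i), $\|\bar Q-S_*^2\|\le C\varphi$. Choosing $\varphi=c$ small enough, we have $\|\bar Q^{-1}\|\le C$. Since $\|\hat\Gamma\|\le C$, it follows that

$$\hat\Gamma=-\bar Q^{-1}\bar P/\sin\varphi+O_\psi(n^{-1/2}).$$

The field $(Va)(W'b)^\top/n$ gives the analogous formula for $\hat N$. This proves concentration. The matrices $\bar P$ and $\bar Q$, and their analogues for $\hat N$, depend only on the solution map. They change by at most $Cn^{-1/2}$ when the solution changes by $O_\psi(1)$, which proves the last claim. ∎

## Appendix B. Expected Determinants

Call a linear operator $\mathcal M$ on $\mathbb X$ *coercive* if $\langle\mathcal Mx,x\rangle\ge\frac m2|x|^2$ for all $x$. Its determinant is then positive, and $\|\mathcal M^{-1}\|\le2/m$. Put

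$$\Psi(\Omega)=\log\det(\mathcal M+\Omega)-n\operatorname{tr}(N\Gamma).$$

**Lemma 6.** *Let $\mathcal M$ and $\mathcal M+\Omega'$ be coercive. Let $P_1$ and $P_2$ be orthogonal projections of corank $k$. Let $G^\circ=G_0+P_1GP_2$, where $G_0$ is fixed, has rank at most $2k$, and satisfies $\|G_0\|\le C$. Write $\mathcal G^\circ$ for the corresponding skew-symmetric operator. Then*

$$\mathbb E\Big[\det(\mathcal M+\mathcal G^\circ)\exp\big\{-Cn\|\omega((\mathcal M+\mathcal G^\circ)^{-1})-\Omega'\|^2\big\}\Big]\le e^{C+\Psi(\Omega')}.$$

*Proof.* **Step 1: Interpolation.** Let $\Omega=\mathbb E\,\omega((\mathcal M+\mathcal G)^{-1})$, which is a monotone pair. For $0\le t\le1$, put

$$\mathcal M_t=\mathcal M+\sqrt t\,\mathcal G+(1-t)\Omega,\qquad \mathcal R_t=\mathcal M_t^{-1},\qquad \omega_t=\omega(\mathcal R_t).$$

Each $\mathcal M_t$ is coercive. Both $\log\det\mathcal M_t$ and $n\omega_t$ are $C$-Lipschitz functions of $\sqrt nG$. Indeed, their differentials are of the form $\operatorname{tr}(\mathcal A\,d\mathcal G)$ with $\|\mathcal A\|_F\le C\sqrt n$. In particular, $\mathbb E\|\omega_t-\mathbb E\omega_t\|^2\le C/n^2$.

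Gaussian integration by parts and (5) give

$$\frac d{dt}\mathbb E\mathcal R_t=\mathbb E\big[\mathcal R_t\{\Omega-\omega_t+\mathcal D(\mathcal R_t)\}\mathcal R_t\big].$$

Applying $\omega$, we obtain

$$\Big\|\frac d{dt}\mathbb E\omega_t\Big\|\le\frac{4\max(1,\bar\kappa)}{m^2}\Big(\|\mathbb E\omega_t-\Omega\|+\frac Cn\Big).$$

The leading factor does not involve $k$ or $K$. Since $\mathbb E\omega_1=\Omega$, Gronwall's inequality gives $\|\mathbb E\omega_t-\Omega\|\le C/n$ for every $t$.

The same integration by parts gives

$$\frac d{dt}\mathbb E\log\det\mathcal M_t=\frac n2\mathbb E[\omega_t,\omega_t]-n\,\mathbb E[\Omega,\omega_t]+O(C)=-n\operatorname{tr}(N\Gamma)+O(C).$$

Therefore $\mathbb E\log\det(\mathcal M+\mathcal G)=\Psi(\Omega)+O(C)$.

**Step 2: Moving to $\Omega'$.** The differential of $\Psi$ at $\Omega$ is $n[\,\cdot\,,\omega_0-\Omega]$, which has norm at most $C$. Coercivity holds along the segment from $\Omega$ to $\Omega'$, so the Hessian of $\Psi$ has norm at most $Cn$ there. Hence

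$$\Psi(\Omega)\le\Psi(\Omega')+C+Cn\|\Omega-\Omega'\|^2. \tag{8}$$

**Step 3: The finite-rank change.** The operator $\mathcal G^\circ-\mathcal G$ is skew-symmetric, with nuclear norm at most $C(1+\|G\|)$. Replacing $\mathcal G$ by $\mathcal G^\circ$ therefore changes the log-determinant, and $n$ times the partial traces of the inverse, by at most $C(1+\|G\|)$.

Write $\omega^\circ=\omega((\mathcal M+\mathcal G^\circ)^{-1})$. By Step 1,

$$\log\det(\mathcal M+\mathcal G^\circ)\le\Psi(\Omega)+\mathcal Z,\qquad n\|\omega^\circ-\Omega\|\le\mathcal Z,$$

where $\mathcal Z$ is a $C$-Lipschitz function of $\sqrt nG$ with mean at most $C$. Since $\omega^\circ$ and $\Omega$ are bounded,

$$n\|\Omega-\Omega'\|^2\le2n\|\omega^\circ-\Omega'\|^2+C\mathcal Z.$$

Combine these bounds with (8), and use $\mathbb Ee^{C\mathcal Z}\le e^C$. ∎

## Appendix C. Proofs of the Results

### C.1 A Likelihood-Ratio Bound

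**Proposition 7.** *Under the hypotheses of Theorem 4, there is a deterministic monotone pair $\Omega_*$ with $\|\Omega_*\|\le C$. After adjoining an independent random variable, there are also a random $Y^\circ=(H^\circ,Z^\circ)\in\mathbb X$ and a random $\Lambda\ge1$ with $\Lambda=O_\psi(1)$, such that the following hold with $\mathcal A=\{\Lambda\le c\sqrt n\}$.*

*(a) We have $\|R^2-R_*^2\|+\|S^2-S_*^2\|\le\Lambda/\sqrt n$. If $T$ is regular, then $\|\hat\Omega-\Omega_*\|\le\Lambda/\sqrt n$. On $\mathcal A$,*

$$|\Omega_*x-\mathcal Gx-(H^\circ S_*,Z^\circ R_*)|\le C\Lambda.$$

*(b) For a standard Gaussian $(H,Z)$ and every measurable $f\ge0$,*

$$\mathbb E\big[f(Y^\circ)e^{-C\Lambda^2}1_{\mathcal A}\big]\le\{\mathbb Ef(H,Z)^2\}^{1/2}.$$

*Proof.* **Step 1: Smoothing.** Take the Yosida approximation of $T_0$. Its value at $x$ is the unique $\tau$ with $\t\in T_0(x-\epsilon\tau)$, and it is monotone and $\epsilon^{-1}$-Lipschitz. Convolve it with a smooth probability density supported in the ball of radius $\epsilon^2$, and add $mI$. Call the result $T_\epsilon$.

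If $\tau$ is the Yosida value at $x-z$ and $|z|\le\epsilon^2\le1$, then

$$\langle\tau,x\rangle\ge-Kn+\epsilon|\tau|^2-\epsilon^2|\tau|\ge-Kn-1.$$

Thus $T_\epsilon$ is smooth and satisfies (T) with $K+1$ in place of $K$.

Let $x$ solve (4), with corresponding $\tau\in T_0(x)$. Then $x+\epsilon\tau$ solves the smoothed equation up to a residual that tends to zero. So the smoothed solution $x_\epsilon$ converges to $x$ for every $G$. By dominated convergence, we can fix $\epsilon$ with $\mathbb Ee^{|x_\epsilon-x|^2}\le2$. Define $\Omega_*$ to be $\mathbb E\hat\Omega$ for the operator $T_\epsilon$.

**Step 2: Removing a degeneracy.** The vector $\mathcal Gx$ obeys the $k^2$ linear relations $W^\top(G^\top V)=(GW)^\top V$. To remove them, let $\eta$ be independent of $G$ and uniform on $[-n^{-1/2},n^{-1/2}]^{k\times k}$. Let $\tilde x$ solve

$$T_\epsilon(x)=\zeta_x,\qquad\text{where }\zeta_x=(0,V\eta)-\mathcal Gx. \tag{9}$$

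For each $\eta$, the operator $T_\epsilon-(0,\eta)$ is regular and satisfies (T) with $m/2$ in place of $m$. Also $|\tilde x-x_\epsilon|\le C$. We mark the quantities of problem (9) by tildes. Define $Y^\circ$ by

$$(H^\circ S_*,Z^\circ R_*)=T_\epsilon(\tilde x)+\Omega_*\tilde x.$$

Let $\Lambda$ be $1+|\tilde x-x|$ plus $\sqrt n$ times the sum of the following terms:

- $(\|G\|-\kappa_0)_+$;
- the distances of $R^2$ and $\tilde R^2$ from $R_*^2$, and of $S^2$ and $\tilde S^2$ from $S_*^2$;
- the distance from $\Omega_*$ of the partial traces $\tilde\Omega$ of (9), and that of $\hat\Omega$ if $T$ is regular;
- the norm of the remainder in (6) for $\tilde x$.

Lemma 5, applied conditionally on $\eta$, gives $\Lambda=O_\psi(1)$. Part (a) follows from (9). For $c$ small enough, on $\mathcal A$ we have $\|G\|\le C$ and $\tilde R^2,\tilde S^2\succeq I/(2K)$.

**Step 3: The Kac–Rice formula.** In the remaining steps, $x=(W,V)$ is an integration variable whose two components have full column rank, and $R,S$ are its Gram roots. Write $W=\sqrt nE_1R$ and $V=\sqrt nE_2S$, where $E_1$ and $E_2$ have orthonormal columns. Decompose

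$$\sqrt nG=E_2A_0E_1^\top+Z_\perp E_1^\top-E_2H_\perp^\top+\sqrt nG_\perp.$$

Here $E_1^\top H_\perp=0$, $E_2^\top Z_\perp=0$, and $G_\perp=(I-E_2E_2^\top)G(I-E_1E_1^\top)$. The four pieces are independent. The first three, $A_0$, $Z_\perp$ and $H_\perp$, are standard Gaussian on their respective subspaces. We have

$$\zeta_x=\big((H_\perp-E_1A_0^\top)S,\ \ Z_\perp R+E_2(A_0R+\sqrt nS\eta)\big).$$

This is a linear bijection of $(H_\perp,A_0,Z_\perp,\eta)$ onto $\mathbb X$, with Jacobian

$$n^{k^2/2}(\det S)^{d+k}(\det R)^{n-k}.$$

Consequently $\zeta_x$ has a density $p_x$. Conditioning on $\zeta_x$ fixes $\eta$ and $G_0=G-G_\perp$, and leaves the law of $G_\perp$ unchanged.

Equation (9) has exactly one solution, and that solution is nondegenerate. Apply the coarea formula to the manifold of triples $(x,G,\eta)$ satisfying (9). For every nonnegative random variable $\phi(G,\eta)$ that vanishes off $\mathcal A$, this gives the Kac–Rice identity (cf. Azaïs and Wschebor, 2009)

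$$\mathbb E\phi=\int p_x(T_\epsilon(x))\ \mathbb E\big[\phi\,\det(\mathcal M+\mathcal G)\ \big|\ \zeta_x=T_\epsilon(x)\big]\,dx, \tag{10}$$

where $\mathcal M=T_\epsilon'(x)-(0,\eta)$.

**Step 4: The Gaussian factor.** Work on $\{\zeta_x=T_\epsilon(x)\}\cap\mathcal A$, where $x=\tilde x$. Set

$$\Omega'=(N_*,\Gamma_*+\eta),\qquad A_1=\sqrt nS^{-1}N'^\top R,\qquad A_2=\sqrt nS\Gamma'R^{-1}.$$

Then $Y=T_\epsilon(x)+\Omega_*x$ equals

$$\Big(\{H_\perp+E_1(A_1-A_0)^\top\}S,\ \ \{Z_\perp+E_2(A_2+A_0)\}R\Big).$$

Since $\langle A_1,A_2\rangle=n\operatorname{tr}(N'\Gamma')$, we have the identity

$$\|A_1-A_0\|_F^2+\|A_2+A_0\|_F^2=\|A_0\|_F^2+\|A_1-A_2-A_0\|_F^2+2n\operatorname{tr}(N'\Gamma'). \tag{11}$$

Furthermore,

$$S(A_1-A_2-A_0)R=\sqrt n\,\big(N'^\top R^2-S^2\Gamma'-V^\top GW/n\big).$$

By (6) and the definition of $\Lambda$, this gives $\|A_1-A_2-A_0\|_F\le C\Lambda$.

Let $\gamma_{S,R}$ be the density of $(HS,ZR)$ for standard Gaussian $(H,Z)$. The density of $\eta$ is at most $n^{k^2/2}$. The Jacobian in Step 3 and (11) therefore give

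$$p_x(T_\epsilon(x))\le\gamma_{S,R}(Y)\exp\{C\Lambda^2+n\operatorname{tr}(N'\Gamma')\}.$$

We next replace $(S,R)$ by $(S_*,R_*)$. With $\Pi=S_*S^{-2}S_*$, the logarithm of the density ratio for the first component is

$$\tfrac12\operatorname{tr}\{(H^{\circ\top}H^\circ-dI)(I-\Pi)\}+\tfrac d2\{\log\det\Pi+\operatorname{tr}(I-\Pi)\}.$$

The second term is nonpositive, and $\|I-\Pi\|_F\le C\Lambda/\sqrt n$. The second component is treated in the same way. The total log ratio is thus at most $C\Lambda\chi(Y^\circ)$, where

$$\chi(H,Z)=\big(\|H^\top H-dI\|_F+\|Z^\top Z-nI\|_F\big)/\sqrt n.$$

Put $h=c'\min(\chi^2,\sqrt n\chi)$. By Bernstein's inequality, we can choose $c'$ of the same form as $c$ so that $\mathbb Ee^{2h(H,Z)}\le e^C$. Decreasing the constant in $\mathcal A$ if necessary, we have $C\Lambda\chi\le C'\Lambda^2+h$ on $\mathcal A$, with $C'$ of the same form as $C$. Hence

$$p_x(T_\epsilon(x))\le\gamma_{S_*,R_*}(Y)\exp\{C\Lambda^2+h(Y^\circ)+n\operatorname{tr}(N'\Gamma')\}. \tag{12}$$

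**Step 5: Cancellation.** In (10), take $\phi=f(Y^\circ)e^{-C\Lambda^2}1_{\mathcal A}$, with a sufficiently large constant in the exponent. Part of that exponential absorbs the term $C\Lambda^2$ in (12). The remaining part supplies the weight in Lemma 6, because

$$\tilde\Omega=\omega((\mathcal M+\mathcal G)^{-1}),\qquad n\|\tilde\Omega-\Omega'\|^2\le C\Lambda^2.$$

Only points $x$ with $\|G_0\|\le C$ contribute to the integral. At these points $\mathcal M$ and $\mathcal M+\Omega'=T_\epsilon'(x)+\Omega_*$ are coercive. So Lemma 6 applies to the expectation over $G_\perp$. Its factor $e^{-n\operatorname{tr}(N'\Gamma')}$ cancels the corresponding factor in (12), leaving

$$\mathbb E\phi\le e^C\int f(Y^\circ)e^{h(Y^\circ)}\gamma_{S_*,R_*}(Y)\det(T_\epsilon'(x)+\Omega_*)\,dx.$$

The map $x\mapsto Y$ is a diffeomorphism with exactly this Jacobian. The right side is therefore at most

$$e^C\,\mathbb E[f(H,Z)e^{h(H,Z)}]\le e^C\{\mathbb Ef(H,Z)^2\}^{1/2}.$$

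Since $\Lambda\ge1$, the factor $e^C$ can be absorbed into $e^{-C\Lambda^2}$. This proves (b). ∎

### C.2 Selection and Transport

**Lemma 8.** *Consider at most $M$ operators satisfying the hypotheses of Theorem 4 for the same $G$. Let $(Y_\theta^\circ,\Lambda_\theta)$ be given by Proposition 7, and put $\Lambda_*=\max_\theta\Lambda_\theta$. Let $\mathcal B\subset\{\Lambda_*\le c\sqrt n\}$ be an event, and let $\hat\theta$ be any random index defined on $\mathcal B$. Then $\mathbb E\Lambda_*^2\le C(1+\log M)$, and there is a standard Gaussian $(H,Z)$ with*

$$\mathbb E\big[|Y_{\hat\theta}^\circ-(H,Z)|^21_{\mathcal B}\big]\le C(1+\log M).$$

*Proof.* The first claim is the maximal inequality for sub-Gaussian variables.

Let $Y^\dagger$ equal $Y_{\hat\theta}^\circ$ on $\mathcal B$, and an independent standard Gaussian array otherwise. Write $\gamma$ for the standard Gaussian law on $\mathbb X$. For bounded measurable $u$, Jensen's inequality and Proposition 7(b), summed over $\theta$, give

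$$\tfrac12\mathbb Eu(Y^\dagger)-C\,\mathbb E\Lambda_*^2\le\log\mathbb Ee^{u(Y^\dagger)/2-C\Lambda_*^2}\le\log(M+1)+\tfrac12\log\int e^u\,d\gamma.$$

The Donsker–Varadhan formula now yields $\mathrm{KL}(\operatorname{Law}Y^\dagger\,\|\,\gamma)\le C(1+\log M)$. Talagrand's (1996) inequality states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\,\|\,\gamma)$ for every probability measure $\nu$. It provides the required coupling. ∎

### C.3 Proof of Theorem 4

Apply Lemma 8 with $M=1$ and $\mathcal B=\mathcal A$. Together with Proposition 7(a), this bounds the first expectation on $\mathcal A$. Off $\mathcal A$, the error is at most

$$C\sqrt n+C\sqrt n(\|G\|-\kappa_0)_++C\big(|(H,Z)|-C\sqrt n\big)_+. \tag{13}$$

The first term is at most $C\Lambda$ there, and the other two have second moments at most $C$. This proves the first bound. The second follows because $\Omega_*x-\mathcal Gx\in(T+\Omega_*)(x)$ and $(T+\Omega_*)^{-1}$ is $m^{-1}$-Lipschitz.

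The first two state evolution equations follow from the second bound by the Cauchy–Schwarz inequality. For the others, (6) for $T_\epsilon$ and Lemma 5(iii) give

$$\mathbb EV^\top GW/n=N_*^\top R_*^2-S_*^2\Gamma_*+O(Cn^{-1/2}).$$

Hence, up to errors $O(Cn^{-1/2})$,

$$S_*\mathbb EH^\top W_*/n=\mathbb E(WN_*-G^\top V)^\top W/n=S_*^2\Gamma_*,$$

$$R_*\mathbb EZ^\top V_*/n=\mathbb E(GW+V\Gamma_*)^\top V/n=R_*^2N_*.$$

Multiply by $S_*^{-1}$ and $R_*^{-1}$, respectively. ∎

### C.4 Proof of Theorem 1

**Step 1: Reduction.** Let $d=p-r$. Let the columns of $O\in\mathbb R^{p\times d}$ be an orthonormal basis of the orthogonal complement of $\Sigma^{1/2}\beta$. Put $G=X\Sigma^{-1/2}O/\sqrt n$. This matrix is independent of $(X\beta,y)$, and we condition on that pair.

Parametrize $B=\beta\mu+\Sigma^{-1/2}OW/\sqrt n$, so that $XB=X\beta\mu+GW$. For a fixed candidate, write $\mathcal J(\mu,W)=nJ(B)$ and $\mathcal L(U)=\sum_i\ell(y_i,U_i^\top)$. Define $T(W,V)$ to be the set of all pairs $(P,\,U-X\beta\mu)$ such that

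$$V=\nabla\mathcal L(U),\qquad\big(-(X\beta)^\top V,\ P\big)\in\partial\mathcal J(\mu,W).$$

The inclusion $(\xi_W,\xi_V)\in T(x)+\mathcal Gx$ is the optimality condition for (3), with $\xi=\sqrt nO\xi_W$ and $\zeta=\xi_V$. It is solvable for every $G$, including $G=0$, so $T$ is surjective.

Strong convexity of $\mathcal J$ and co-coercivity of $\nabla\mathcal L$ give, for $\tau\in T(x)$ and $\tau'\in T(x')$,

$$\langle\tau-\tau',x-x'\rangle\ge\lambda\|W-W'\|_F^2+\|V-V'\|_F^2/L.$$

Since $\mathcal L\ge0$, we have $\mathcal L(U)\ge\|V\|_F^2/(2L)$. Using also that $J$ is minimized at zero, we obtain

$$\langle\tau,x\rangle\ge\lambda\|W\|_F^2+\langle U,V\rangle\ge\lambda\|W\|_F^2+\|V\|_F^2/(2L)-\mathcal L(0).$$

By Minty's theorem, (T) therefore holds with $m=\min\{\lambda,1/(2L)\}$ whenever $\mathcal L(0)\le Kn$. Only such candidates can be selected on $\mathcal E_K$, and we discard the others.

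By Assumption 3, $T$ is regular for almost every $(X\beta,y)$. The definitions of $R$, $S$ and $\hat N$ agree with those of Section 2. The two definitions of $\hat\Gamma$ differ by a partial trace over $r$ directions, which has norm at most $r/(n\lambda)$. Finally,

$$\hat I-X\beta\mu=GW+V\hat\Gamma,\qquad\sqrt n\,\Sigma^{1/2}(D-\beta\mu_D)=O(W\hat N-G^\top V). \tag{14}$$

**Step 2: Degenerate candidates.** For each remaining candidate, add $(\|G\|-\kappa_0)_+$ to the norms of the $O_\psi(n^{-1/2})$ errors in Lemma 5(i)–(ii). Let $\Lambda_0$ be $\sqrt n$ times the largest of these sums. Then $\mathbb E\Lambda_0^2\le C(1+\log M)$.

On $\mathcal E_K\cap\{\Lambda_0\le c\sqrt n\}$, identity (6) for the selected candidate gives, for every unit vector $a$,

$$\frac1{2K^2}\le\|S^2\hat\Gamma a\|\le C\|Ra\|+\Lambda_0/\sqrt n.$$

For $c$ small enough, this bounds $R^2$ below. The selected candidate therefore has $R_*^2,S_*^2\succeq I/C$ on this event. The set of candidates with this property is determined by $(X\beta,y)$.

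**Step 3: Coupling.** Apply Lemma 8 to that set, with

$$\mathcal B=\mathcal E_K\cap\{\Lambda_0+\Lambda_*\le c\sqrt n\}.$$

If the set is empty, then $\mathcal B$ is empty, and we take $\Lambda_*=0$ and any standard Gaussian $(H,Z)$.

The matrix square root is $C$-Lipschitz on matrices bounded below by $cI$. Proposition 7(a) thus gives, on $\mathcal B$,

$$|\hat\Omega x-\mathcal Gx-(HS,ZR)|\le C\Lambda_*+C|Y_{\hat\theta}^\circ-(H,Z)|+C\Lambda_*|(H,Z)|/\sqrt n.$$

The last term is at most $C\Lambda_*+C(|(H,Z)|-C\sqrt n)_+$. On $\mathcal E_K\setminus\mathcal B$, we use the bound (13) together with $\sqrt n\le C(\Lambda_0+\Lambda_*)$. The expected squared error on $\mathcal E_K$ is therefore at most $C(1+\log M)$.

Now replace $H$ by $OH+\Sigma^{1/2}\beta H'$, where $H'\in\mathbb R^{r\times k}$ is an independent standard Gaussian matrix. This adds at most $C$ to the expected squared error, as does the difference between the two versions of $\hat\Gamma$. By (14), the conclusion holds conditionally on $(X\beta,y)$.

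Optimal couplings can be chosen measurably in $(X\beta,y)$ (Villani, 2009, Corollary 5.22). The conditional law of $(H,Z)$ is always standard Gaussian, so $(H,Z)$ is independent of $(X\beta,y)$. Integrating completes the proof. ∎

### C.5 Proof of Theorem 2

The vector $e=O^\top\Sigma^{-1/2}e_j/\upsilon_j$ has unit norm. By (14), the statistic equals $e^\top(W\hat N-G^\top V)S^{-1}$. The hypothesis says that $\|e^\top W\|/\sqrt n\to0$ in probability.

Pass to a subsequence and condition on $(X\beta,y)$. We may then assume that this convergence holds conditionally, that (T) holds, and that $S_*^2\succeq I/(2K)$.

For fixed $a\in\mathbb R^k$, regard $\Phi=-VS_*^{-1}a\,e^\top/\sqrt n$ as a function of $\sqrt nG$. Its Lipschitz constant is $O(n^{-1/2})$. By (7),

$$\delta\Phi=e^\top(W\hat N-G^\top V)S_*^{-1}a+O(n^{-1/2}).$$

By Lemma 5(i), $\|\Phi\|_F^2$ is bounded and tends to $\|a\|^2$ in probability.

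The range of $\Phi'$ lies in the subspace $\{ue^\top:u\in\mathbb R^n\}$. Hence $\det_2(I-\Phi')$ depends only on the restriction of $\Phi'$ to that subspace. In the direction $ue^\top$, we have

$$dx=n^{-1/2}\,\mathcal R(-e\,u^\top V,\ u\,e^\top W).$$

The restriction therefore has squared Frobenius norm $O\{(1+\|e^\top W\|^2)/n\}$. It follows that $\log\det_2(I-\Phi')$ is bounded and tends to zero in probability.

Applying (G2) with $2a$ in place of $a$ shows that $e^{\delta\Phi}$ is bounded in $L^2$. Applying it with $a$ then gives $\mathbb Ee^{\delta\Phi}\to e^{\|a\|^2/2}$. Convergence of moment generating functions, together with $S_*S^{-1}\to I_k$ in probability, proves the claim. ∎

### C.6 Proof of Corollary 3

Put $v_j=\Sigma^{-1/2}e_j/\Theta_{jj}^{1/2}$. The Gram matrix $\Pi$ of these unit vectors has norm at most the condition number of $\Sigma$. By Theorem 1, the null coordinates satisfy $T_j=\|v_j^\top H\|+\delta_j$, where

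$$\sum_{j\text{ null}}\delta_j^2=O_{\mathbb P}(1+\log M).$$

Let $\bar F(t)=\mathbb P(\chi_k\ge t)$, and let $\mathsf N(t)$ count the null $j$ with $\|v_j^\top H\|\ge t$. By Schur's inequality, each entrywise power of the correlation matrix $\Pi$ has norm at most $\|\Pi\|$. A Hermite expansion of the indicators therefore gives

$$\operatorname{Var}\mathsf N(t)\le\|\Pi\|\,p\bar F(t).$$

For fixed $\delta>0$, apply Chebyshev's inequality at the points where $p\bar F(t)=(1+\delta)^l\alpha q_n$, $l\ge0$. The probabilities that $\mathsf N(t)>(1+\delta)p\bar F(t)$ at these points sum to $O(1/q_n)$. Since $\mathsf N$ is monotone and $\delta$ is arbitrary,

$$\sup_{t:\,p\bar F(t)\ge\alpha q_n}\frac{\mathsf N(t)}{p\bar F(t)}\le1+o_{\mathbb P}(1). \tag{15}$$

Define $t_*$ by $p\bar F(t_*)=\alpha\max(\mathsf R,q_n)$. Every rejected coordinate has $T_j\ge t_*$, and $t_*=O(\sqrt{\log p})$. Put

$$\epsilon_n=\{(1+\log M)/(q_n\log p)\}^{1/4}.$$

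Then $\epsilon_n\sqrt{\log p}\to0$. The hazard rate of $\chi_k$ at $t$ is $O(1+t)$, so $\bar F(t_*-\epsilon_n)/\bar F(t_*)\to1$. The number of null $j$ with $|\delta_j|>\epsilon_n$ is $O_{\mathbb P}\{(1+\log M)/\epsilon_n^2\}=o_{\mathbb P}(q_n)$. By (15),

$$\mathsf V\le\mathsf N(t_*-\epsilon_n)+o_{\mathbb P}(q_n)\le\{\alpha+o_{\mathbb P}(1)\}\max(\mathsf R,q_n).$$

The claim about the false discovery rate follows by bounded convergence. ∎
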